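\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\spnewtheorem{thm}{Theorem}[section]{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{cor}[thm]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{defn}[thm]{Definition}{\bfseries}{\itshape}
\spnewtheorem{prop}[thm]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{fact}[thm]{Fact}{\bfseries}{\itshape}

\newcommand{\PL}{\mathbf{PL}}
\newcommand{\ML}{\mathbf{ML}}
\newcommand{\ND}{\mathsf{N}}
\newcommand{\Grid}{\mathsf{G}}
\newcommand{\dep}{\mathord{=}}
\newcommand{\vvee}{\mathbin{\backslash\mkern-5mu\backslash\mkern-2mu/}}
\newcommand{\bigvvee}{\mathop{\big\backslash\mkern-6mu\big\backslash\mkern-2mu\big/}}
\newcommand{\seq}{\Rightarrow}

\begin{document}
\title{Finitely many laws do not remove the cost of normal forms in modal team semantics}
\author{Claude}
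\date{Autonomous unpublished manuscript}
\subtitle{Lower bounds for implication-free natural deduction}
\titlerunning{The cost of normal forms in modal team semantics}
\institute{}
\maketitle

\begin{abstract}
Deduction systems for team-based logics are usually proved complete by way of a very large normal form. We study Yang's natural deduction system with full negation, in a language without implication, extended with rules for modalities and dependence atoms and with all classical validities. We prove that no finite set of additional \emph{laws} (sound inference schemes that discharge no assumptions) removes the cost of the normal form. For every such set, one further law has instances of size $O(n)$ in modal dependence logic that require derivations of size $2^{2^{\Omega(n)}}$, and instances in modal logic with global disjunction that require size $2^{\Omega(n)}$. These bounds are unconditional and match the upper bounds up to the constant in the top exponent. So, in contrast with classical logic, none of these finite extensions polynomially simulates all the others. A single rule with a fresh variable derives our hard instances in polynomial size. We also show that, when no laws are added, propositional instances of associativity already require doubly exponential size with dependence atoms and exponential size with global disjunction.
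\end{abstract}

\section{Introduction}

In the {\em team semantics} of Hodges \cite{Hodges}, a formula describes a set of points of evaluation. V\"a\"an\"anen used this idea to define dependence logic \cite{Van07} and its modal version \cite{Van08}, where an atom $\dep(p,r)$ says that within a set of worlds the value of $r$ is a function of the value of $p$. Inquisitive logic \cite{CR11} rests on the same idea, and expresses questions by a global disjunction $\vvee$. The connective that causes most difficulty in the proof theory of team-based logics is the local disjunction $\vee$, which splits a team into two parts and does not obey the usual elimination rule.

The natural deduction systems for these logics \cite{Ciardelli16,CIY20,Yang17,YV16} get around this difficulty by reducing every formula to a global disjunction of classical formulas. Yang \cite{Yang24} showed that this method accommodates full negation. She also pointed out that it allows one to economise on rules: associativity of $\vee$ and the rule $\phi\vee\bot/\phi$ can be left out, since each of their instances can be derived through the normal form. The normal form, however, is exponentially large, and doubly exponentially large in the presence of dependence atoms. It is natural to ask whether such a detour is necessary, and, if it is, which rules one should add to avoid it.

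For classical logic the second question does not arise. Cook and Reckhow \cite{CookReckhow} showed that all Frege systems and natural deduction simulate one another polynomially, so the choice of a finite complete stock of schemes is immaterial. The Frege systems for intuitionistic logic are also all equivalent \cite{MintsKojevnikov}, and so are those for modal logics such as $\mathbf{K4}$ and $\mathbf{S4}$ \cite{Jerabek06}. One might therefore expect that a few well-chosen schemes would give a robust system for team semantics too. In this paper, we show that for modal team semantics they do not.

In Section 3, we extend the system of \cite{Yang24} to a system $\ND$ for modal logic with dependence atoms, global disjunction and full negation. To isolate the cost of reasoning about teams, we take all valid classical sequents as axioms. The normal form gives derivations of size $2^{2^{O(n)}}$ for valid sequents of size $n$, and of size $2^{O(n)}$ if there are no dependence atoms. We show that both bounds are attained by propositional instances of the two omitted rules. This lower bound survives the addition of intuitionistic implication with its usual rules, but it disappears, of course, once the two rules are put back.

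Our main result, proved in Section 4, is that no repair of this kind works for the modal logics. Call a sound inference scheme that discharges no assumptions a {\em law}. Add to $\ND$ {\em all} laws that contain at most $k$ modal operators. This includes every propositional law, however complicated. We exhibit a law $\Grid_q$, for any $q>\max(k,1)$, whose instances of size $O(n)$ still require derivations of size $2^{2^{\Omega(n)}}$, or $2^{\Omega(n)}$ for instances without dependence atoms. The hard instances use only atomic negation, while derivations may use full negation, arbitrary cuts and reuse of lines. Thus every extension of $\ND$ by finitely many laws is sped up doubly exponentially by one more law. The hard instances do have polynomial size derivations if we allow a rule that introduces a fresh variable. This main result concerns the language without implication, and it does not cover arbitrary new rules that discharge assumptions.

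Earlier quantitative work on these logics has dealt with formula size \cite{HLSV14,LuckVilander} and with computational complexity. Hannula \cite{Hannula} proved that, with atomic negation, entailment is $\mathsf{coNEXPTIME}^{\mathsf{NP}}$-complete for modal dependence logic and $\mathsf{PSPACE}$-complete for modal logic with global disjunction. Our bounds do not follow from this classification: extending them to arbitrary proof systems would separate these classes from $\mathsf{NEXPTIME}$ and $\mathsf{NP}$, respectively. For ordinary modal logics, Hrube\v{s} \cite{Hrubes} obtained exponential lower bounds from monotone circuit complexity, and Je\v{r}\'abek \cite{Jerabek09} proved exponential speed-ups by the substitution rule. The classical modal tautologies that are hard for $\mathbf K$ are axioms of $\ND$, so a different source of hardness is needed here.

Our method is to extract from a short derivation a nonstandard reading of local disjunction, under which every line is correct but the last line is not. The device of a satisfaction relation tailored to one derivation is in the spirit of the feasible disjunction property \cite{BussMints,Hrubes}. We also use resolutions of formulas, which are standard in this area \cite{Ciardelli16,Hannula,YV16}, and the observation from \cite{HLSV14} that a dependence atom has doubly exponentially many maximal teams. Some questions that remain open are collected in Section 5.

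\section{Preliminaries}

{\em Classical formulas} $\alpha$ and arbitrary {\em formulas} $\phi$ are given by
\begin{align*}
\alpha&::=p\mid\bot\mid\neg\alpha\mid\alpha\wedge\alpha\mid\alpha\vee\alpha\mid\Box\alpha\mid\Diamond\alpha\\
\phi&::=p\mid\bot\mid\dep(\alpha_1\dots\alpha_n,\beta)\mid\neg\phi\mid\phi\wedge\phi\mid\phi\vee\phi\mid\phi\vvee\phi\mid\Box\phi\mid\Diamond\phi
\end{align*}
where $n\geq0$ and the arguments of a dependence atom are classical. We write $\ML(\vvee)$ for the fragment without dependence atoms and $\ML(\dep(\cdot))$, or {\em modal dependence logic}, for the fragment without $\vvee$. Their modality-free parts are $\PL(\vvee)$ and $\PL(\dep(\cdot))$. We call a formula {\em modal} if its main connective is $\Box$ or $\Diamond$. The {\em size} of an expression is its number of symbols, a variable counting as one symbol.

A {\em team} in a Kripke model $M=(W,R,\pi)$ is a set $t\subseteq W$. Let $R[t]$ be the set of all successors of worlds in $t$. A {\em successor team} of $t$ is a set $s\subseteq R[t]$ that contains a successor of every world in $t$. Satisfaction is defined as follows:
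\begin{itemize}
\item $t\models p$ ~iff~ $t\subseteq\pi(p)$, and $t\models\bot$ ~iff~ $t=\emptyset$;
\item $t\models\dep(\alpha_1\dots\alpha_n,\beta)$ ~iff~ any two worlds of $t$ that agree on all $\alpha_i$ agree on $\beta$;
\item $t\models\neg\phi$ ~iff~ $\{w\}\not\models\phi$ for all $w\in t$;
\item $t\models\phi\wedge\psi$ ~iff~ $t\models\phi$ and $t\models\psi$;
\item $t\models\phi\vvee\psi$ ~iff~ $t\models\phi$ or $t\models\psi$;
\item $t\models\phi\vee\psi$ ~iff~ $t=r\cup s$ for some $r\models\phi$ and $s\models\psi$;
\item $t\models\Box\phi$ ~iff~ $R[t]\models\phi$;
\item $t\models\Diamond\phi$ ~iff~ some successor team of $t$ satisfies $\phi$.
\end{itemize}
The clause for $\neg$ is the full negation of \cite{Yang24}. Every formula holds in the empty team and is {\em downward closed}, that is, inherited by subteams. Satisfaction in a team depends only on the submodel it generates. A {\em sequent} $\Gamma\seq\phi$, with $\Gamma$ finite, is {\em valid} if every team satisfying $\Gamma$ satisfies $\phi$. We then write $\Gamma\models\phi$.

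A {\em position} of a formula is an occurrence of a subformula that is not properly inside a negation or a dependence atom. Its {\em depth} is the number of modal operators in whose scope it lies. A formula is {\em Harrop} if none of its positions is a global disjunction or a dependence atom. A Harrop formula $\rho$ is {\em flat}: a team satisfies it iff all its singleton subteams do. We write $w\models\rho$ for $\{w\}\models\rho$. For Harrop formulas this relation obeys the ordinary Kripke clauses.

For $a\in\{0,1\}^n$, let $\alpha^a$ abbreviate $\alpha_1^{a_1}\wedge\dots\wedge\alpha_n^{a_n}$, where $\beta^1=\beta$ and $\beta^0=\neg\beta$. For $n=0$ this conjunct is omitted. A {\em resolution} of $\phi$ is a Harrop formula obtained by going through the positions of $\phi$ from the outside in, replacing each global disjunction by one of its disjuncts and each atom $\dep(\alpha_1\dots\alpha_n,\beta)$ by $\bigvee_a(\alpha^a\wedge\beta^{f(a)})$ for some Boolean function $f$. A position $\psi$ {\em survives} in a resolution $\rho$ if it does not lie in a discarded disjunct. The corresponding {\em part} $\rho_\psi$ of $\rho$ is then a resolution of $\psi$. Since $\wedge$, $\vee$, $\Box$ and $\Diamond$ distribute over $\vvee$, we have the following.

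\begin{fact}\label{fact:res}
A team satisfies $\phi$ iff some resolution of $\phi$ is true at all its worlds.
\end{fact}

\section{Natural deduction and the cost of the normal form}

\subsection{The system and an upper bound}

We write natural deduction with sequents. The first three groups of rules below make up the system for $\PL(\vvee)$ in \cite{Yang24}.

\begin{defn}\label{def:N}
The system $\ND$ has the following axioms and rules, where $\alpha$ is classical.
\begin{description}
\item[Structural rules:] the axioms $\phi\seq\phi$, weakening and cut.
\item[Rules for $\bot$, $\wedge$, $\vvee$, $\neg$:] the usual introduction and elimination rules, and the rule $\mathsf{RAA}$, which infers $\Gamma\seq\alpha$ from $\Gamma,\neg\alpha\seq\bot$.
\item[Rules for $\vee$:]
\begin{gather*}
\frac{\Gamma\seq\phi}{\Gamma\seq\phi\vee\psi}\,{\vee}\mathsf I\qquad
\frac{\Gamma\seq\phi\vee\psi\quad\Gamma,\phi\seq\alpha\quad\Gamma,\psi\seq\alpha}{\Gamma\seq\alpha}\,{\vee}\mathsf E\\[4pt]
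\frac{\Gamma\seq\phi\vee\psi}{\Gamma\seq\psi\vee\phi}\,{\vee}\mathsf{Com}\qquad
\frac{\Gamma\seq\phi\vee\psi\quad\Gamma,\phi\seq\chi}{\Gamma\seq\chi\vee\psi}\,{\vee}\mathsf{Mon}\\[4pt]
\frac{\Gamma\seq\phi\vee(\psi\vvee\chi)}{\Gamma\seq(\phi\vee\psi)\vvee(\phi\vee\chi)}\,\mathsf{Dis}{\vee}
\end{gather*}
\item[Modal rules:] for $m\geq0$ and $\triangle\in\{\Box,\Diamond\}$,
\[
\frac{\phi_1,\dots,\phi_m\seq\psi}{\Box\phi_1,\dots,\Box\phi_m\seq\Box\psi}\qquad
\frac{\phi\seq\psi}{\Diamond\phi\seq\Diamond\psi}\qquad
\frac{\Gamma\seq\triangle(\phi\vvee\psi)}{\Gamma\seq\triangle\phi\vvee\triangle\psi}
\]
\item[Axioms for dependence atoms:] the two sequents stating that $\dep(\alpha_1\dots\alpha_n,\beta)$ is equivalent to its {\em definiens} $\bigvee_a(\alpha^a\wedge(\beta\vvee\neg\beta))$.
\item[Classical axioms:] all valid sequents of classical formulas.
\end{description}
A {\em derivation} is a finite sequence of sequents, each of which is an axiom or follows from earlier ones by a rule.
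\end{defn}

Soundness follows from downward closure and the flatness of classical formulas. The classical axioms could be replaced by the usual axioms of $\mathbf K$ without loss of completeness. Our lower bounds apply all the more to that variant, and to derivations in tree form.

\begin{thm}\label{thm:upper}
Every valid sequent of size $n$ has an $\ND$-derivation of size $2^{2^{O(n)}}$. If it contains no dependence atoms, it has one of size $2^{O(n)}$.
\end{thm}
\begin{proof}
We follow the completeness proof in \cite{Yang24} and keep track of sizes. Replacement of equivalents is derivable in polynomial size, and replacing all atoms by their definientia yields a sequent of size $2^{O(n)}$. So it suffices to prove the second claim.

Assign to each $\phi$ a list $L(\phi)$ of classical formulas. For $p$ and $\bot$ it contains just the formula itself. For $\psi\vvee\chi$, concatenate $L(\psi)$ and $L(\chi)$. For $\wedge$, $\vee$, $\Box$ and $\Diamond$, apply the connective to the members of the lists in all possible ways. Let $L(\neg\psi)$ consist of the single formula $\bigwedge_{\alpha\in L(\psi)}\neg\alpha$. The size of each list is at most a constant times the product of the sizes of the lists it is built from, and is thus $2^{O(n)}$.

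The equivalence of $\phi$ and $\bigvvee L(\phi)$ is derived by induction on $\phi$. The propositional steps, including that for negation, are those of the normal form lemma in \cite{Yang24}, and the modal steps use the modal rules. Each step has size polynomial in $n$ and the size of the list.

Finally, we may assume that the sequent is $\psi\seq\phi$. Every $\alpha\in L(\psi)$ entails some $\beta\in L(\phi)$, since otherwise a disjoint union of countermodels would contain a team satisfying $\alpha$ but not $\phi$. These sequents $\alpha\seq\beta$ are axioms, and the rules for $\vvee$ complete the derivation.
\qed\end{proof}

\subsection{Two derived rules}

In \cite{Yang24}, associativity and the rule $\phi\vee\bot/\phi$ are derived through the normal form. We now show that no essentially shorter derivations exist. The proof also introduces our method in a simple setting.

\begin{thm}\label{thm:ass}
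Let $n\geq0$ and $m\geq1$, and let $\phi$ and $\psi$ be formulas equivalent to $\bigwedge_{j=1}^m\dep(p_1\dots p_n,x_j)$ and $\bigwedge_{j=1}^m\dep(p_1\dots p_n,y_j)$, where all the variables are distinct. Every $\ND$-derivation of either of
\[(\phi\vee\psi)\vee\bot\seq\phi\vee(\psi\vee\bot),\qquad(\phi\vee\psi)\vee\bot\seq\phi\vee\psi\]
has size at least $2^{m2^n-1}$.
\end{thm}
\begin{proof}
Suppose a derivation has size $S<2^{m2^n-1}$, and let $\Sigma$ be the set of subformulas occurring in it. Take the model with empty accessibility relation whose worlds are the triples $(a,c,d)$ of values for the $p_i$, the $x_j$ and the $y_j$. For $f:\{0,1\}^n\to\{0,1\}^m$, the team
\[t_f=\{(a,c,d):c=f(a)\text{ or }d=f(a)\}\]
satisfies $\phi\vee\psi$. Say that a set $A$ of worlds {\em splits} $f$ if $t_f\cap A\models\phi$ and $t_f\setminus A\models\psi$.

Suppose $A$ splits $f$, and let $c=f(a)\neq d$. If $(a,d,c)\in A$, then neither $(a,c,c)$ nor $(a,c,d)$ is in $A$, and $\psi$ fails in $t_f\setminus A$. So $(a,d,c)\notin A$, and symmetrically $(a,c,d)\in A$. Hence $A$ splits no $g$ with $g(a)=d$. Thus a set splits at most one function, and the empty set and the full set split none.

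Let $\mathcal A$ consist of the empty set, the sets $A_\theta=\{w:\{w\}\models\theta\}$ for $\theta\in\Sigma$, and their complements. Since $2S<2^{m2^n}$, some $f$ is split by no member of $\mathcal A$. Put $t=t_f$, and define which formulas are {\em forced}:
\begin{itemize}
\item $\theta\vee\eta$ is forced iff $t\cap A\models\theta$ and $t\setminus A\models\eta$ for some $A\in\mathcal A$;
\item $\theta\wedge\eta$ is forced iff both conjuncts are, and $\theta\vvee\eta$ iff one disjunct is;
\item any other formula is forced iff $t$ satisfies it.
\end{itemize}
Forced formulas hold in $t$. The converse is true for classical formulas and definientia in $\Sigma$, because for a disjunction $\theta\vee\eta$ of either kind we can take $A=A_\theta$.

We claim that in every line, if all assumptions are forced, then so is the conclusion. Since all lines are valid, this is clear whenever the conclusion is a classical formula, a negation, an atom, a definiens, a modal formula or a global disjunction of two modal formulas. The structural rules, the rules for $\bot$, $\wedge$ and $\vvee$, and negation elimination are immediate. For ${\vee}\mathsf I$ take the full set, for ${\vee}\mathsf{Com}$ take the complement of the given set, and for $\mathsf{Dis}{\vee}$ keep the given set. It can be kept for ${\vee}\mathsf{Mon}$ too, as the second premise is valid and $\Gamma$ holds in every subteam of $t$. This proves the claim. But the assumption of the last line is forced, by the full set, and its conclusion is not.
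\qed\end{proof}

With $m=1$ this is a doubly exponential bound for $\PL(\dep(\cdot))$. With $n=0$, and $x\vvee\neg x$ in place of $\dep(x)$, it is an exponential bound for $\PL(\vvee)$.

The theorem remains true if we add intuitionistic implication, also within classical formulas, together with its introduction and elimination rules and the rule $\mathsf{Split}$ of \cite{Yang24}, which leads from $\alpha\to(\theta\vvee\eta)$ to $(\alpha\to\theta)\vvee(\alpha\to\eta)$. Let $\theta\to\eta$ be forced iff it holds in $t$ and, in case $\theta$ is forced, $\eta$ is forced. Classical formulas true in $t$ are still forced, and the two implication rules preserve the claim. For $\mathsf{Split}$, if $\alpha$ is forced then so is one of $\theta$ and $\eta$, and otherwise the validity of $\mathsf{Split}$ suffices. Up to a constant factor, the bound therefore also applies to the Hilbert system for inquisitive logic with local disjunction used in \cite{BGMY26}.

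\section{Lower bounds for systems with additional laws}

In this section we prove the main theorem. The language is again that of Section 2, without implication.

\subsection{Laws and the grid}

A {\em scheme} is built like a formula, except that {\em general metavariables} $X,Y,\dots$ may stand for formulas and {\em classical metavariables} for classical formulas. We write $\sigma\Phi$ for the instance of a scheme $\Phi$ under a substitution $\sigma$. Positions of schemes are defined as for formulas.

\begin{defn}
A {\em law} is a sequent $\Phi\seq\Psi$ of schemes all of whose instances are valid. Its {\em rank} is the number of occurrences of modal operators in it. The system $\ND_k$ is $\ND$ with all instances of all laws of rank at most $k$ as additional axioms.
\end{defn}

A sound scheme with several premises, or with none, becomes a law when its premises are conjoined. Both $\ML(\vvee)$ and $\ML(\dep(\cdot))$ can express every formula, by the normal form and \cite{HLSV14}, so it would make no difference to test soundness only on instances from one of these fragments. Note that the rank places no restriction on the substituted formulas. Associativity has rank $0$, and $\Diamond(X\vee Y)\seq\Diamond X\vee\Diamond Y$ has rank $3$.

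Let $q\geq2$. We call the elements of $\{1,\dots,q\}^2$ {\em cells}, and the $q$ rows and $q$ columns of this grid {\em lines}. Take a variable $a_\lambda$ for each line $\lambda$, and put $\chi_c=\bigwedge_{\lambda\not\ni c}\neg a_\lambda$ for each cell $c$. Let $\Grid_q$ be
\[
\Box\bigvee_{\lambda}(a_\lambda\wedge X)\wedge\bigwedge_c\Diamond\chi_c\ \seq\
\Big(\bigwedge_{\lambda\text{ row}}\Diamond(a_\lambda\wedge X)\Big)\vee\Big(\bigwedge_{\lambda\text{ column}}\Diamond(a_\lambda\wedge X)\Big).
\]
We write $\Grid_q[\xi]$ for its instance with $\xi$ in place of $X$.

\begin{lem}\label{lem:grid}
$\Grid_q$ is a law. More generally, one obtains a valid sequent by replacing each $a_\lambda\wedge X$ with $a_\lambda\wedge\xi_\lambda$, for any formulas $\xi_\lambda$.
\end{lem}
\begin{proof}
Let $t$ satisfy the assumption, and write $R[t]=\bigcup_\lambda s_\lambda$ with $s_\lambda\models a_\lambda\wedge\xi_\lambda$. Let $r$ be the set of worlds in $t$ that have a successor in $s_\lambda$ for every row $\lambda$. By downward closure, $r$ satisfies the first disjunct. Any $w\in t\setminus r$ has no successor in $s_\lambda$ for some row $\lambda$. Let $\mu$ be a column, meeting $\lambda$ in the cell $c$. Some successor of $w$ satisfies $\chi_c$. It lies in $s_\lambda\cup s_\mu$, and hence in $s_\mu$. So $t\setminus r$ satisfies the second disjunct.
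\qed\end{proof}

Say that a formula $\delta$ has {\em width at least $\kappa$} if some model has a set of $\kappa$ worlds whose singleton subteams all satisfy $\delta$ and whose two-element subteams all fail to.

\begin{thm}\label{thm:main}
Let $q\geq2$ and $k<q$, and let $\delta$ have width at least $\kappa$. Every $\ND_k$-derivation of $\Grid_q[\Box^{q-1}\Diamond\delta]$ has size greater than $\frac12\sqrt\kappa$.
\end{thm}

The proof occupies the rest of this subsection and the next two. We first show that a law can do no more with its metavariables than copy their resolutions from the assumption to the conclusion.

Fix a substitution $\sigma$. An {\em outline} of a scheme $\Phi$ is obtained from $\sigma\Phi$ by resolving the global disjunctions and atoms that are positions of $\Phi$ itself, and by leaving an empty {\em slot for $X$} at every surviving position of $\Phi$ that is a general metavariable $X$. There are finitely many outlines. The resolutions of $\sigma\Phi$ are the outlines in which each slot for $X$ is filled with a resolution of $\sigma X$. If each slot for $X$ is filled with any formula entailing $\sigma X$, the result entails $\sigma\Phi$, and likewise for its parts.

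\begin{lem}\label{lem:copy}
Let $\Phi\seq\Psi$ be a law. Let $\gamma$ be an outline of $\Phi$ in which each slot $o$ for a metavariable $X$ is filled with a Harrop formula $\gamma_o\models\sigma X$. Then $\gamma$ entails some outline of $\Psi$ in which each slot for $X$ is filled with $\bot$ or with one of the $\gamma_o$, where $o$ is a slot for $X$.
\end{lem}
\begin{proof}
Call the finitely many formulas of the required form {\em candidates}, and suppose that $\gamma$ entails none of them. As $\gamma$ is flat, a disjoint union of countermodels gives a model $M$ and a team $t$ that satisfies $\gamma$ and no candidate. Let $m$ exceed the size of $\Psi$. Let $M'$ be the disjoint union of $m$ copies of $M$, with a fresh variable $y_i$ true exactly in the $i$th copy, and let $t'$ be the union of the copies of $t$. Define $\sigma'$ to agree with $\sigma$ on classical metavariables, and let $\sigma'X$ be the global disjunction of the formulas
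\begin{equation}\label{eq:disjuncts}
\gamma_o\quad(o\text{ a slot for }X),\qquad\qquad y_i\wedge\sigma X\quad(1\leq i\leq m).
\end{equation}

On teams within a single copy, $\sigma'X$ and $\sigma X$ agree, and hence so do $\sigma'\Xi$ and $\sigma\Xi$ for every subscheme $\Xi$ of $\Phi$ or $\Psi$. Negation inspects only singletons, so $\neg\sigma'\Xi$ and $\neg\sigma\Xi$ agree on all teams of $M'$. Thus in $M'$ we need not distinguish outlines under $\sigma$ from outlines under $\sigma'$.

From $t'\models\gamma$ we now get $t'\models\sigma'\Phi$, and so $t'\models\sigma'\Psi$. By distributivity over $\vvee$, the team $t'$ satisfies an outline of $\Psi$ whose slots are filled with formulas from (\ref{eq:disjuncts}). Some $y_i$ is not used in it. In the $i$th copy, every $y_j\wedge\sigma X$ with $j\neq i$ is equivalent to $\bot$. By downward closure, $t$ satisfies a candidate, which is a contradiction.
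\qed\end{proof}

\subsection{A model for a short derivation}

Assume that Theorem \ref{thm:main} fails for a derivation of size $S$, so that $\kappa\geq4S^2$ and $S\geq2$. Let $\Sigma$ be the set of all subformulas occurring in the derivation, including those inside negations and atoms. Then $|\Sigma|\leq S$. Let $U$ be a set of $\kappa$ worlds in a model $M_0$ that witnesses the width of $\delta$. We begin by discarding the worlds of $U$ that $\Sigma$ can single out.

\begin{lem}\label{lem:clean}
There is $V\subseteq U$ with $|V|\geq2$ such that for all $\theta\in\Sigma$ and all $F\subseteq V$ with $|F|\leq S$:
\begin{enumerate}[(a)]
\item if $V\setminus F\models\theta$, then $V\models\theta$;
\item if $\{f\}\models\theta$ for some $f\in V$, then $\{f\}\models\theta$ for some $f\in V\setminus F$.
\end{enumerate}
\end{lem}
\begin{proof}
Start with $V=U$, and whenever a condition fails, replace $V$ by $V\setminus F$. After a failure of (a) for $\theta$, all later sets satisfy $\theta$. After a failure of (b) for $\theta$, none of their singleton subteams does. So each condition fails at most once for each $\theta$, and at most $2S^2$ worlds are removed.
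\qed\end{proof}

We extend $M_0$ to a model $M$ by adding new worlds on {\em levels} $0,\dots,q$. For $1\leq l\leq q$, level $l$ consists of the triples $(l,c,e)$, where $c$ is a cell and $e\in V\cup\{\circ\}$, with $\circ$ a new symbol. For $l<q$ the only successor of $(l,c,e)$ is $(l+1,c,e)$. The successors of $(q,c,e)$ are the worlds in $V\setminus\{e\}$. The worlds on level $0$ are called {\em roots}, and are of three kinds:
\begin{itemize}
\item the root $w_\circ$, whose successors are all the $(1,c,\circ)$;
\item for each line $\lambda$ and $f\in V$, a root $w_{\lambda f}$, whose successors are the $(1,c,f)$ with $c\in\lambda$ and the $(1,c,\circ)$ with $c\notin\lambda$;
\item for any roots $x,y$ of the second kind, a root $x+y$, whose successors are those of $x$ together with those of $y$.
\end{itemize}
The variable $a_\lambda$ is true at $(l,c,e)$ iff $c\in\lambda$. In all other cases, variables are false at the new worlds. Put
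\[T_\lambda=\{w_\circ\}\cup\{w_{\lambda f}:f\in V\}\qquad\text{and}\qquad T=\bigcup_\lambda T_\lambda.\]

We call $f\in V$ a {\em defect} of $(l,c,f)$ and of $w_{\lambda f}$. The defects of $x+y$ are those of $x$ and $y$, and the remaining new worlds have no defects. Let $(l,c,e)^\circ=(l,c,\circ)$, and let $x^\circ=w_\circ$ for every root $x$. We apply this map to teams pointwise. It preserves the values of variables, and
\begin{equation}\label{eq:proj}
R[\{x\}]^\circ=R[\{x^\circ\}]\quad\text{for every $x$ on a level below $q$.}
\end{equation}
Formulas in $\Sigma$ cannot detect one or two defects:

\begin{lem}\label{lem:hom}
Let $t$ be a team within one level whose worlds have at most two defects altogether. For every $\theta\in\Sigma$, we have $t\models\theta$ iff $t^\circ\models\theta$.
\end{lem}
\begin{proof}
We use induction on $\theta$. Variables, $\bot$, $\wedge$ and $\vvee$ are immediate. Negations and atoms follow from the induction hypothesis for singletons. For $\vee$, take images of the two parts of a split of $t$, and preimages within $t$ of the two parts of a split of $t^\circ$. Below level $q$, the case of $\Box$ follows from (\ref{eq:proj}). So does the case of $\Diamond$, by taking images of successor teams, and preimages within $R[t]$.

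Let $t\neq\emptyset$ be on level $q$. Then $R[t]$ omits at most one element of $V$, so by Lemma \ref{lem:clean}(a), $t\models\Box\eta$ iff $V\models\eta$. Moreover, $t\models\Diamond\eta$ iff $\{f\}\models\eta$ for some $f\in V$. Here one direction is downward closure, and for the other Lemma \ref{lem:clean}(b) lets us choose an $f$ that is not a defect in $t$. The same two equivalences hold for $t^\circ$.
\qed\end{proof}

Call a formula {\em inert} if it is $\bot$, a classical formula or a negation in $\Sigma$, or a resolution of a dependence atom in $\Sigma$. By the lemma, an inert formula has the same value at $x$ and $x^\circ$ for every new world $x$.

Other resolutions can detect a defect, and we need to control how they do so. Let $\rho$ be a resolution of $\phi\in\Sigma$, and consider a surviving modal position of $\phi$ of depth $q$. If its part is $\Box\gamma$, then this part has a constant value on level $q$, unless $\gamma$ is false at exactly one world of $V$. If its part is $\Diamond\gamma$, then it has a constant value on level $q$, unless $\gamma$ is true at exactly one $f\in V$. In that case $\Diamond\gamma$ is false precisely at the worlds $(q,c,f)$ of level $q$, and we call the position {\em critical}, with {\em key} $f$.

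We say that $\rho$ is {\em tame} if all these parts $\Box\gamma$ are constant on level $q$ and distinct critical positions have distinct keys.

\begin{lem}\label{lem:tame}
Every resolution $\rho$ of a formula $\phi\in\Sigma$ can be changed inside modal positions of depth $q$ into a tame resolution $\rho'$ such that, for every surviving position $\psi$ of depth $0$ and every line $\lambda$:
\[w_\circ\models\rho_\psi\text{ implies }w_\circ\models\rho'_\psi,\qquad T_\lambda\models\rho_\psi\text{ implies }T_\lambda\models\rho'_\psi.\]
\end{lem}
\begin{proof}
Down to level $q$, all roots in $T$ generate copies of the same tree, with one branch for each cell. Inert formulas have equal values at corresponding worlds. So the value of $\rho_\psi$ at $x\in T$ is a monotone function, independent of $x$, of the values that the modal parts of depth $q$ take at the ends of the branches. We call the latter values the {\em inputs} at $x$.

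Suppose that a position $\Box\theta$ of depth $q$ has a nonconstant part. Then $V\setminus\{f\}\models\theta$ for some $f$, so $V\models\theta$ by Lemma \ref{lem:clean}(a). Switch to a resolution of $\theta$ that is true throughout $V$. This can only raise the inputs.

Next, suppose that a critical position $\Diamond\theta$ shares its key $f$ with another one. There are at most $S$ keys, so by Lemma \ref{lem:clean}(b) some $g\in V$ that is not a key has $\{g\}\models\theta$. Switch to a resolution of $\theta$ that is true at $g$. The position becomes constantly true on level $q$ or critical with key $g$. At the roots of $T$ without the defect $g$, the inputs do not decrease. At $w_{\lambda g}$, the changed part is true on all branches outside $\lambda$, and all other critical parts are true on all branches. So the new inputs at $w_{\lambda g}$ dominate the old inputs at $w_{\lambda f}$. Both implications are thus preserved. Each such step reduces the number of positions that share a key, so the process ends.
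\qed\end{proof}

Let $0\leq l\leq q$ and $E\subseteq V$. We call a Harrop formula $\gamma$ {\em $(l,E)$-regular} if for every world $x$ on level $l$:
\begin{description}
\item[(R1)] if $x\models\gamma$, then $x^\circ\models\gamma$;
\item[(R2)] if $x^\circ\models\gamma$ and no defect of $x$ lies in $E$, then $x\models\gamma$.
\end{description}
Inert formulas are $(l,E)$-regular for all $l$ and $E$, and the $(l,E)$-regular formulas are closed under $\wedge$ and $\vee$. By (\ref{eq:proj}), if $\gamma$ is $(l+1,E)$-regular, then $\Box\gamma$ and $\Diamond\gamma$ are $(l,E)$-regular. An induction starting from the modal positions of depth $q$ now gives:

\begin{fact}\label{fact:reg}
If $\rho$ is tame and $\psi$ is a surviving position of depth $l\leq q$, then $\rho_\psi$ is $(l,E)$-regular, where $E$ is the set of keys of the critical positions within $\psi$.
\end{fact}

\subsection{Another way to read local disjunction}

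Call a formula {\em live} if $\{w_\circ\}$ satisfies it, and {\em wide} if $T_\lambda\cup T_\mu$ satisfies it for some row $\lambda$ and some column $\mu$. We now use a new notion of forcing, which disallows proper splits of $T$ between two formulas that are not wide.

\begin{defn}\label{def:force}
The {\em forced} formulas in $\Sigma$ are defined inductively:
\begin{itemize}
\item $\phi\vee\psi$ is forced iff one of $\phi,\psi$ is forced, or both are live and at least one is wide;
\item $\phi\wedge\psi$ is forced iff both conjuncts are, and $\phi\vvee\psi$ iff one disjunct is;
\item any other formula is forced iff $T$ satisfies it.
\end{itemize}
\end{defn}

Call a formula {\em plain} if it is built from classical formulas, negations and dependence atoms by $\wedge$, $\vee$ and $\vvee$.

\begin{lem}\label{lem:basic}
Every forced formula holds in $T$. Every plain formula in $\Sigma$ that is live, and in particular every one that holds in $T$, is forced.
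\end{lem}
\begin{proof}
Both claims are proved by induction. For the first, the only case to check is a disjunction $\phi\vee\psi$ of live formulas. By Fact \ref{fact:res} and Lemma \ref{lem:tame}, it has a tame resolution whose two disjuncts are true at $w_\circ$. Any $f\in V$ is a key in at most one of the disjuncts, and by (R2) the other one is true at $w_{\lambda f}$. So $T\models\phi\vee\psi$.

For the second claim, inert formulas are constant on $T$. Hence live negations and live classical formulas hold in $T$, as do all dependence atoms in $\Sigma$. For the induction step, a live conjunction has live conjuncts, and a live disjunction of either kind has a live disjunct.
\qed\end{proof}

The next lemma is the heart of the proof.

\begin{lem}\label{lem:laws}
Let $\Phi\seq\Psi$ be a law of rank less than $q$, and let $\sigma\Phi,\sigma\Psi\in\Sigma$. If $\sigma\Phi$ is forced, then so is $\sigma\Psi$.
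\end{lem}
\begin{proof}
We call a position of $\Phi$ or $\Psi$ forced, live or wide if its instance under $\sigma$ is. All positions of the two schemes have depth less than $q$.

\smallskip\noindent{\em Step 1: a resolution of the assumption.}
Descend through $\Phi$ from the top. At a conjunction, enter both conjuncts. At a disjunction of either kind that has a forced disjunct, enter one such disjunct. Otherwise stop. The positions at which we stop are called {\em blocks}. They are forced, have depth $0$, and are of four types:
\begin{enumerate}[(i)]
\item general metavariables;
\item modal schemes;
\item variables, classical metavariables, negations and dependence atoms;
\item local disjunctions of two live positions, at least one of which is wide.
\end{enumerate}
We call the two disjuncts in (iv) {\em wings}, and each the {\em partner} of the other.

By Fact \ref{fact:res} and Lemma \ref{lem:basic}, $\sigma\Phi$ has a resolution $\rho$ in which all blocks survive and which has the following properties. The part at each block of type (i)--(iii) is true throughout $T$. The part at each wing is true at $w_\circ$. In each pair of partners, one part is true throughout $T_\lambda\cup T_\mu$ for some row $\lambda$ and column $\mu$. By Lemma \ref{lem:tame} we may take $\rho$ to be tame. As in the proof of Lemma \ref{lem:basic}, the parts at blocks of type (iv) are then also true throughout $T$.

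\smallskip\noindent{\em Step 2: copying it to the conclusion.}
View $\rho$ as an outline of $\Phi$ whose slots $o$ are filled with resolutions $\rho_o$. For each slot $o$ within a block, take a fresh variable $z_o$ and put $\gamma_o=z_o\wedge\rho_o$. For the other slots put $\gamma_o=\bot$. Lemma \ref{lem:copy} gives a filled outline of $\Psi$ that is entailed by the resulting formula $\gamma$. In this filled outline, replace $z_o\wedge\rho_o$ by $\rho_o$ wherever it fills a slot of the same depth as $o$, and by $\bot$ elsewhere. Call the result $\tau$. For a wing $\omega$, let $\tau^\omega$ be obtained from $\tau$ by refilling with $\bot$ every slot that was filled from a slot within $\omega$. We claim:
\begin{description}
\item[(E1)] if the parts of $\rho$ at all blocks are true at a root $x$, then $x\models\tau$;
\item[(E2)] if $x\in T$, and $x\models\rho_{\omega'}$ for the partner $\omega'$ of a wing $\omega$, then $x\models\tau^\omega$.
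\end{description}
For (E1), interpret each $z_o$ in $M$ as the level whose number is the depth of $o$. When a formula is evaluated at a root, its slots of depth $l$ are evaluated on level $l$. Hence $\gamma$ is true at $x$, and the formula it entails has the same value at $x$ as $\tau$. For (E2), do the same, but interpret $z_o$ as $\emptyset$ if $o$ lies within $\omega$. The formula $\gamma$ is still true at $x$, since the block containing $\omega$ is made true by $\omega'$.

Call a surviving position $\Theta$ of $\Psi$ of depth $0$ {\em good} if (E1) and (E2) hold with the parts $\tau_\Theta$ and $\tau^\omega_\Theta$ in place of $\tau$ and $\tau^\omega$. Thus $\Psi$ is good. We show by induction that every good position $\Theta$ is forced.

\smallskip\noindent{\em Step 3: the easy cases.}
By (E1), $T\models\tau_\Theta$, and so $T\models\sigma\Theta$. By Definition \ref{def:force} and Lemma \ref{lem:basic}, this settles the cases where $\Theta$ is modal, a variable, $\bot$, a classical metavariable, a negation or an atom. The conjuncts of a good conjunction are good, and so is the surviving disjunct of a good global disjunction.

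Let $\Theta$ be a general metavariable $X$. Then $\tau_\Theta=\rho_o$ for a slot $o$ for $X$ that has depth $0$ and lies within a block. If $o$ lay within a wing, (E2) would fail at $w_\circ$. So $o$ is a block of type (i), and $\sigma X$ is forced.

It remains to treat $\Theta=\Theta_1\vee\Theta_2$. Write $\tau_i$ for the part of $\tau$ at $\Theta_i$. Since slots are filled at the correct depth, Fact \ref{fact:reg} and the closure properties before it show that every part of $\tau$ or $\tau^\omega$ of depth $0$ is $(0,E)$-regular, where $E$ is the set of keys within the slots from which it was filled. If $\tau_1$ is false at $w_\circ$, then by (R1) it is false at all roots, and so is each $\tau_1^\omega$, which entails $\tau_1$. In that case $\Theta_2$ is good, and we are done. The same applies to $\tau_2$.

We may therefore assume that both $\tau_i$ are true at $w_\circ$, so that both $\Theta_i$ are live. Suppose, for a contradiction, that neither is wide. For $i=1,2$ there is then a set $\mathcal L_i$, consisting of all rows or of all columns, such that for each $\lambda\in\mathcal L_i$ the formula $\tau_i$ is false at some root $x_{i\lambda}\in T_\lambda\setminus\{w_\circ\}$. By (R2), the defect of $x_{i\lambda}$ is a key within a slot from which $\tau_i$ was filled. By tameness this slot is unique. It lies within a wing or within a block of type (i) or (ii), which we call the {\em owner} of $x_{i\lambda}$.

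\smallskip\noindent{\em Step 4: no owner is a wing.}
Suppose, by symmetry, that a wing $\omega$ owns some $x_{1\lambda}$. The formula $\tau_1^\omega$ is false at $x_{1\lambda}$ and uses no slot within $\omega$. By (R2) it is false at $w_\circ$, and by (R1) at all roots. Hence $\tau_\Theta^\omega$ is false at $x_{2\mu}$ for every $\mu\in\mathcal L_2$. By (E2), the part $\rho_{\omega'}$ at the partner of $\omega$ is false at all these roots. Since it is true at $w_\circ$, (R2) shows that $\omega'$ owns them. Repeating the argument with the roles exchanged, we find that $\rho_\omega$ is false at $x_{1\nu}$ for every $\nu\in\mathcal L_1$. So neither $\rho_\omega$ nor $\rho_{\omega'}$ is wide, contrary to Step 1.

\smallskip\noindent{\em Step 5: merging two roots.}
The formula $\tau_\Theta$ is built by $\wedge$ and $\vee$ from {\em components}: the fillings of slots of depth $0$, inert formulas, and the parts at modal positions of $\Psi$ of depth $0$.

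No block $o$ of type (i) owns a root $x_{i\lambda}$. For otherwise $\tau_i$ would be true at $x_{i\lambda}$: the formula $\rho_o$ is copied only to depth $0$ and is true throughout $T$, and by (R2) every other component that is true at $w_\circ$ would be true at $x_{i\lambda}$. So all owners are modal blocks.

For each diamond position of $\Psi$ whose part $\Diamond\eta$ is a component true at $w_\circ$, mark one cell $c$ with $(1,c,\circ)\models\eta$. Fewer than $q$ cells are marked. So we can choose $\lambda\in\mathcal L_1$ and $\mu\in\mathcal L_2$ that contain no marked cell. Put $x=x_{1\lambda}$ and $y=x_{2\mu}$.

The parts of $\rho$ at all blocks are true at $x+y$. For a modal block, this is because its part is true at both $x$ and $y$. Any other block contains neither defect as a key, so (R2) applies. By (E1),
\begin{equation}\label{eq:merge}
x+y\models\tau_1\vee\tau_2.
\end{equation}

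On the other hand, every component that is true at $x+y$ is true at both $x$ and $y$. For the part at a box position this is clear. Every other component true at $x+y$ is true at $w_\circ$, by (R1). If it is the part at a diamond position, its marked witness is a successor of both $x$ and $y$. Otherwise it is inert or comes from a slot of depth $0$. Such a slot lies outside the modal blocks, so (R2) applies. Thus (\ref{eq:merge}) gives $x\models\tau_1$ or $y\models\tau_2$, contrary to the choice of $x$ and $y$.
\qed\end{proof}

We can now finish the argument.

\begin{proof}[of Theorem \ref{thm:main}]
We show by induction that in every sequent of the derivation, if all assumptions are forced, then so is the conclusion. For instances of the added laws this is Lemma \ref{lem:laws}.

All sequents of the derivation are valid, so by Lemma \ref{lem:basic} the conclusion at least holds in $T$. This suffices if it is plain, modal, or a global disjunction of two modal formulas. We have thereby covered negation introduction, $\mathsf{RAA}$, ${\vee}\mathsf E$, the modal rules, the axioms for dependence atoms and the classical axioms. The elimination rules for $\bot$ and $\neg$ hold vacuously, since $T\neq\emptyset$. The structural rules, the rules for $\wedge$ and $\vvee$, ${\vee}\mathsf I$ and ${\vee}\mathsf{Com}$ are immediate from Definition \ref{def:force}. The rule $\mathsf{Dis}{\vee}$ applies a law of rank $0$.

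For ${\vee}\mathsf{Mon}$, let $\Gamma$, and hence $\phi\vee\psi$, be forced. If $\psi$ is forced, so is $\chi\vee\psi$. If $\phi$ is forced, then so is $\chi$, by the induction hypothesis. Otherwise $\phi$ and $\psi$ are live and one of them is wide. Now $\Gamma$ holds in every subteam of $T$, and $\Gamma,\phi\models\chi$. So $\chi$ is live, and it is wide if $\phi$ is. In every case $\chi\vee\psi$ is forced.

It remains to see that the last sequent $\Grid_q[\xi]$, with $\xi=\Box^{q-1}\Diamond\delta$, violates this property. Clearly $T\models\Diamond\chi_c$ for each cell $c$. Choose distinct $f,g\in V$. For a row $\lambda$, let $s_\lambda$ consist of the $(1,c,e)$ with $c\in\lambda$ and $e\neq f$. For a column, define $s_\lambda$ in the same way with $g$. These teams cover $R[T]$. Each $s_\lambda$ satisfies $a_\lambda\wedge\xi$, with $\{f\}$ or $\{g\}$ as the witness for the final diamond. So the assumption of $\Grid_q[\xi]$ is a conjunction of modal formulas true in $T$, and is forced.

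Suppose that $T_\lambda\models\Diamond(a_\lambda\wedge\xi)$ for a line $\lambda$. For every $h\in V$, a witnessing team contains a successor of $w_{\lambda h}$ that satisfies $a_\lambda$, and so contains a world with defect $h$. After $q-1$ steps we reach a team on level $q$ that satisfies $\Diamond\delta$ and has every $h\in V$ as a defect. But the only nonempty subteams of $V$ satisfying $\delta$ are the singletons $\{h\}$, and $h$ is not a successor of $(q,c,h)$. This is impossible. Hence neither disjunct of the conclusion is wide. By Lemma \ref{lem:basic} neither is forced, and so the conclusion is not forced.
\qed\end{proof}

\subsection{Consequences}

The formula $\delta_n=\bigwedge_{i=1}^n(p_i\vvee\neg p_i)$ has width at least $2^n$. The formula $\varepsilon_n=\Box\,\dep(p_1\dots p_n,r)$ has width at least $2^{2^n}$: take one world for each Boolean function of $n$ arguments, whose successors list the graph of that function. Theorem \ref{thm:main} therefore yields the following.

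\begin{cor}\label{cor:main}
Let $\mathcal F$ be a finite set of laws, and let $q\geq2$ exceed their ranks. In $\ND$ extended with $\mathcal F$:
\begin{enumerate}[(i)]
\item the $\ML(\dep(\cdot))$-sequents $\Grid_q[\Box^{q-1}\Diamond\varepsilon_n]$ require size greater than $2^{2^{n-1}-1}$;
\item the $\ML(\vvee)$-sequents $\Grid_q[\Box^{q-1}\Diamond\delta_n]$ require size greater than $2^{n/2-1}$.
\end{enumerate}
For fixed $q$ these sequents have size $O(n)$, and they become axioms when the single law $\Grid_q$ is added.
\end{cor}

So Theorem \ref{thm:upper} is optimal for every such extension, up to the constant in the top exponent, and no such extension polynomially simulates all the others. Taking $q=n$ gives two fixed sequences of valid sequents, of size $O(n^3)$, for which the respective bounds hold in every $\ND_k$ as soon as $n>\max(k,1)$.

The proof also tolerates some rules beyond laws. We used nothing but validity for sequents with a plain or modal conclusion, so all valid sequents of this form may be added as axioms. Systems without $\vvee$, such as that of \cite{YV16}, use a rule that distinguishes the two values of an atom $\dep(p)$ at an arbitrary position. This rule is derivable in $\ND$ with polynomial overhead, by moving the global disjunction in the definiens to the outside, so it does not affect the order of the bounds.

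We end with a rule that does make the grid easy. Let $\xi$ be a position of $\phi$, and let $\phi[z]$ result from putting a variable $z$ at this position. The {\em naming rule} infers $\Gamma\seq\psi$ from $\Gamma\seq\phi$ and a derivation of $\Gamma,\phi[z]\seq\psi$ that may use the temporary axiom $z\seq\xi$. Here $z$ must not occur in $\Gamma$, $\phi$, $\psi$ or any other temporary axiom in force. The temporary axiom may be used anywhere in that derivation, including in the premises of modal rules.

\begin{prop}\label{prop:naming}
$\ND$ with the naming rule is sound, and it derives $\Grid_q[\xi]$ in size polynomial in $q$ and the size of $\xi$.
\end{prop}
\begin{proof}
We show by induction that each derived sequent holds for all teams of any model in which the temporary axioms in force do. This is clear for the rules of $\ND$. For the naming rule, let $t\models\Gamma$, so that $t\models\phi$. By Fact \ref{fact:res}, $t\models\phi[\rho]$ for some resolution $\rho$ of $\xi$. Reinterpret $z$ as the set of worlds satisfying $\rho$. Then $z\seq\xi$ holds for all teams, and $t\models\Gamma,\phi[z]$. So $t\models\psi$, and $\psi$ does not contain $z$.

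To derive $\Grid_q[\xi]$, name the $2q$ occurrences of $\xi$ in its assumption by variables $z_\lambda$. By Lemma \ref{lem:grid}, the grid sequent for the $z_\lambda$ is a classical axiom. The axioms $z_\lambda\seq\xi$ and the monotonicity rules then restore $\xi$ in the conclusion.
\qed\end{proof}

The classical axiom used here has a polynomial size proof from the usual axioms of $\mathbf K$, which follows the argument of Lemma \ref{lem:grid}. So the speed-up does not depend on classical reasoning being free.

\section{Concluding remarks and further directions}

We have shown that the normal form method gives derivations of essentially optimal worst-case size for implication-free modal dependence logic and for $\ML(\vvee)$, whatever finite set of laws is added to $\ND$. Our hard sequents become easy once one can give a name to a resolution and reason about it classically, and no finite set of laws can replace this ability.

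For the propositional logics we have proved less. Theorem \ref{thm:ass} concerns the system of \cite{Yang24} as it stands, and we do not know whether $\PL(\vvee)$ requires exponential derivations once associativity is added. The proof of Theorem \ref{thm:main} needs worlds that no formula of a short derivation tells apart, whereas distinct valuations are already told apart by the variables.

Two further extensions remain open. One is to allow arbitrary sound schematic rules that discharge assumptions. The other is to find out whether our hard sequents remain hard when derivations may use intuitionistic implication or inclusion atoms. Fact \ref{fact:res} and the monotonicity argument in Lemma \ref{lem:tame} are not available in their present form for those languages.

\end{document}
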